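# Optimal Complexity of Bilinear Saddle Point Problems with a Prescribed Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_x\max_y\,p(x)+x^TBy-q(y)$, where $p,q$ are smooth and strongly convex and $B$ is a real square matrix. The numerical range of $B$ lies in a known compact convex set $\Omega\subset\mathbb C$ that contains the origin and is symmetric about the real axis. For every such $\Omega$ we determine, up to an absolute constant, how many products with $B$ and $B^T$ are needed. The answer depends on the real segment of $\Omega$ and on the highest parabola that fits under its height profile. The same quantity governs affinely constrained minimization and problems with linear composites, given a lower bound on the nonzero singular values of $B$. The dependence on the coupling condition number is a square root for sectors of fixed angle and is linear for a disc through the origin. Every exponent in between also occurs. The upper bounds come from a deterministic algorithm with complexity separation. The lower bounds hold for randomized methods that know $p$ and $q$ completely. They require unrestricted dimension, condition numbers above absolute thresholds, and a relative error below an absolute threshold.

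## 1 Introduction

This paper concerns the bilinear saddle point problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ p(x)+x^TBy-q(y)\tag{1}$$

with smooth strongly convex composites $p$ and $q$. We also treat affinely constrained minimization,

$$\min_{x\in\mathbb R^d}\ p(x)\quad\text{subject to}\quad B^Tx=c,\tag{2}$$

and the problem with linear composites,

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ g^Tx+x^TBy-c^Ty.\tag{3}$$

Borodich, Kormakov, Kovalev, Beznosikov and Gasnikov [1, Section 3] solve these three problems with separate counts for gradients and for matrix products. Later work [2, 3] sharpens their bounds and gives optimal methods for classes defined by bounds on the singular values of $B$.

Assumption 6 of [1] asks for something else: $B$ is positive semidefinite. The lower bounds against which [1] measures its method do not have this restriction. Semidefiniteness is a condition on the *numerical range*

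$$W(B)=\{u^*Bu:\ u\in\mathbb C^d,\ \|u\|=1\}.$$

It places $W(B)$ on a half-line if symmetry is intended, and in a half-plane otherwise. Applications often lie between these two readings.

**Policy evaluation.** The saddle point formulation of policy evaluation [14] uses, in the on-policy case, $B=\Phi^T\Pi(I-\gamma T)\Phi$. Here $\Phi$ is the feature matrix, $T$ is the transition matrix, $\Pi$ is the diagonal matrix of stationary probabilities, and $\gamma<1$ is the discount factor. Since $T$ is nonexpansive in the $\Pi$-norm, $W(B)$ lies in the sector $|\arg z|\le\arcsin\gamma$.

**Optimal control.** In distributed control, $B$ discretizes the state equation [11, 12]. Diffusion gives a symmetric matrix. Convection spreads the numerical range into a parabolic region.

**Linear systems.** Problem (3) is the pair of systems $By=-g$, $B^Tx=c$. For condition number $\chi$, each digit of accuracy costs order $\chi$ products in general, and order $\sqrt\chi$ for symmetric positive definite matrices [7].

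These examples raise the following question.

> *Exactly how much does knowledge of the numerical range reduce the number of matrix products?*

Let $\Omega\ni0$ be compact, convex and symmetric about the real axis, and write $\Omega\cap\mathbb R=[-a,R]$. Replacing $y$ by $-y$ if necessary, we assume $a\le R$. Put

$$\rho=\max_{z\in\Omega}|z|,\qquad w(t)=\max\{|\operatorname{Im}z|:\ z\in\Omega,\ \operatorname{Re}z\le t\}.$$

For a scale $\sigma>0$ let $\Lambda=\sigma+R$, and define

$$V(\sigma)=\underbrace{\sqrt{\Lambda(\sigma+a)}}_{V_1}+\underbrace{\min_{\sigma\le t\le\Lambda}w(t)\sqrt{\Lambda/t}}_{V_2}.\tag{4}$$

Thus $V_2$ is the largest $v$ for which the parabola $v\sqrt{t/\Lambda}$ stays below $w$ on $[\sigma,\Lambda]$. We show that the factor $\|B\|/\sigma$ in the known bounds can be replaced by $V(\sigma)/\sigma$, and by nothing of smaller order.

| Region $\Omega$ | Order of $V(\sigma)/\sigma$ |
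|---|---|
| Segment $[0,L]$ | $\sqrt\chi$ |
| Segment $[-a,L]$, $a\le L$ | $\sqrt{\chi(1+a/\sigma)}$ |
| Rectangle $[0,L]+i[-h,h]$, $h\le L$ | $\sqrt\chi+h/\sigma$ |
| Sector $\lvert\operatorname{Im}z\rvert\le\tau\operatorname{Re}z$, $\lvert z\rvert\le L$, $\tau>0$ | $\min\{(1+\tau)\sqrt\chi,\ \chi\}$ |
| $0\le\operatorname{Re}z\le L$, $\lvert\operatorname{Im}z\rvert\le L(\operatorname{Re}z/L)^\alpha$, $\frac12\le\alpha\le1$ | $\chi^{3/2-\alpha}$ |
| Disc $\lvert z-L/2\rvert\le L/2$ | $\chi$ |
| Half-disc $\operatorname{Re}z\ge0$, $\lvert z\rvert\le L$ | $\chi$ |

*Table 1. Here $\sigma\le L$ and $\chi=L/\sigma$. Bounds that use only singular values have the factor $\chi$ in every row. To count products, multiply the entry by $\sqrt\kappa\log\frac1\varepsilon$ for (1) and (2), and by $\log\frac1\varepsilon$ for (3). The number $\kappa$ is the largest condition number of a composite. For (1), $\sigma=\sqrt{\kappa\mu_p\mu_q}$, where $\mu_p,\mu_q$ are the strong convexity constants. For (2) and (3), $\sigma$ bounds the nonzero singular values from below.*

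### 1.1 Contributions and related works

- **Lower bounds for every region.** Theorem 3 shows that $V$ cannot be improved for any admissible $\Omega$, in high dimension and above absolute conditioning thresholds. The method may be randomized and may know the composites. The parabola in (4) comes from an explicit non-normal hard instance.
- **Matching algorithm.** Theorems 1 and 2 attain these bounds with no extra logarithm. Each composite keeps its own accelerated gradient count, as in [2, 3].
- **The semidefiniteness assumption.** For singular $B$, the condition $x^TBx\ge0$ alone allows no improvement in the order of the number of products. Neither does confining $W(B)$ to a disc through the origin. A sector of any fixed half-angle below $\pi/2$ replaces $\chi$ by $\sqrt\chi$.

Section 4 lists the special cases that were known and the origins of the techniques.

### 1.2 Preliminaries

**Notation.** We write $\|u\|_P^2=u^TPu$ and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. A *product* is one evaluation of $Bv$ or $B^Tv$. The symbols $\mathcal O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

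**Assumption 1.** $W(B)\subset\Omega$, with $\Omega$ as above.

**Assumption 2.** In (1) and (2), $p$ is $L_p$-smooth and $\mu_p$-strongly convex. In (1), $q$ is $L_q$-smooth and $\mu_q$-strongly convex.

**Assumption 3.** In (2) and (3), all nonzero singular values of $B$ are at least $\sigma>0$. In (2), $c\in\operatorname{range}B^T$. In (3), $B$ is invertible.

Methods know $\Omega$ and these constants. We put

$$\kappa_p=L_p/\mu_p,\qquad\kappa_q=L_q/\mu_q,\qquad\kappa=\max\{\kappa_p,\kappa_q\},\qquad\mu=\sqrt{\mu_p\mu_q}.$$

**Accuracy.** For $z=(x,y)$ define the metrics

$$d_p(x,x')^2=\mu_p\|x-x'\|^2+\tfrac1{L_p}\|\nabla p(x)-\nabla p(x')\|^2,\qquad\Delta(z,z')^2=d_p(x,x')^2+d_q(y,y')^2.$$

We start from the origin and mark the solution with a star. An output is an *$\varepsilon$-solution* if it satisfies the following.

- For (1): $\ \mu_p\|\hat x-x^*\|^2+\mu_q\|\hat y-y^*\|^2\le\varepsilon^2\Delta_0^2$, where $\Delta_0=\Delta(0,z^*)$.
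- For (2): $\ \mu_p\|\hat x-x^*\|^2\le\varepsilon^2\Delta_0^2$, where $\Delta_0^2=\mu_p\|x^*\|^2+(\|\nabla p(0)\|^2+\|\nabla p(x^*)\|^2)/L_p$.
- For (3): $\ \|\hat z-z^*\|\le\varepsilon\|z^*\|$.

In (1) one may instead normalize by $\mu_p\|x^*\|^2+\mu_q\|y^*\|^2$. This preserves the lower bound and changes the logarithm in the upper bound to $\log(\kappa/\varepsilon)$.

The three complexities will be

$$N_1=1+\frac{\min\{\rho,\,V(\mu\sqrt\kappa)\}}{\mu},\qquad N_2=\sqrt{\kappa_p}\,\frac{V(\sigma)}\sigma,\qquad N_3=\frac{V(\sigma)}\sigma .$$

## 2 Optimal Algorithm

### 2.1 Idea

Consider problem (1). Rescale $x$ and $y$ so that $\mu_p=\mu_q=1$. This divides $B$ and $\Omega$ by $\mu$, and $V$ is homogeneous of degree one in $(\Omega,\sigma)$. Set $\sigma=\sqrt\kappa$ and

$$H=\tfrac12(B+B^T)+aI,\qquad K=\tfrac12(B-B^T),\qquad Q_s=I+H/s .$$

Then $0\preceq H\preceq2\Lambda I$. The numerical range enters the algorithm through the next lemma.

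**Lemma 1.** *For $0<s\le4\Lambda$ there is a symmetric matrix $P_s$ with*

$$Q_s\preceq P_s\preceq2Q_s,\qquad\|P_s^{-1/2}KP_s^{-1/2}\|\le w(s),$$

*such that applying $P_s^{-1}$ takes $\mathcal O(\sqrt{\Lambda/s})$ products.*

In the metric $P_s$ the skew part calls for about $w(s)$ steps, each of cost $\sqrt{\Lambda/s}$. Minimizing over $s$ gives $V_2$.

The steps are made by a sliding procedure. The following guarantee is a special case of [2, Corollary 1], which extends [8]. We include a short proof to account for every use of the inverse metric.

**Lemma 2 (procedure Slide).** *Let $P\succ0$. Let $f_1,f_2$ be convex and differentiable, with $D_{f_i}(\xi,\xi')\le\frac{L_i}2\|\xi-\xi'\|_P^2$. Let $S$ be skew-symmetric, with $\|P^{-1/2}SP^{-1/2}\|\le G$. Suppose that $\nabla f_1(\xi^*)+\nabla f_2(\xi^*)+S\xi^*=0$. Given $\xi^0$ and $\beta>0$, one can compute $\bar\xi$ with*

$$D_{f_1}(\bar\xi,\xi^*)+D_{f_2}(\bar\xi,\xi^*)\le\beta\|\xi^0-\xi^*\|_P^2 .$$

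*This takes $\mathcal O(1+\sqrt{L_i/\beta})$ evaluations of $P^{-1}\nabla f_i$ and $\mathcal O(1+G/\beta)$ evaluations of $P^{-1}S$. All other operations are linear combinations.*

Two obstacles remain. The first is that $H$ may have norm of order $s$ in the metric $P_s$, which can far exceed $w(s)$. We therefore add variables $u,v$ that track $H^{1/2}x$ and $H^{1/2}y$. With $B_0=K-aI$, so that $B=H+B_0$, define

$$\mathcal S(x,y,u,v)=\big(B_0y+H^{1/2}v,\ \ -B_0^Tx-H^{1/2}u,\ \ H^{1/2}y-v,\ \ u-H^{1/2}x\big).\tag{5}$$

This operator is skew-symmetric and involves $H$ only through its square root. The root never has to be computed.

The second obstacle is that Slide needs an initial error that is small in a norm containing $H$, and its guarantee does not return such a bound. We restore the bound before each run. The optimality conditions $\nabla p(x^*)+By^*=0$ and $\nabla q(y^*)=B^Tx^*$ can be written as

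$$(sQ_s+K)y^*=(a+s)y^*-\nabla p(x^*),\qquad(sQ_s-K)x^*=(a+s)x^*+\nabla q(y^*).\tag{6}$$

We insert the current point on the right and solve approximately, for a decreasing list of scales $s$.

**Algorithm 1 (one epoch).**

*Input:* $z=(x,y)$.

*Parameters:* $\delta=\sigma+a$ and $t=t_*+a$, where $t_*$ attains the minimum in (4). The scales are $4^{i_0}t,\dots,4t,t,\delta$, where $i_0\ge0$ is the least integer with $4^{i_0}t\ge\Lambda$.

1. Compute $\nabla p(x)$ and $\nabla q(y)$. Set $x'=x$ and $y'=y$.
2. For each consecutive pair of scales $s'\ge s$, in order:
   - Replace $y'$ by the output of Slide started at $y'$, with $P=P_{s'}$, $\beta=s/196$, $S=K$, $f_2=0$ and $f_1(\xi)=\frac s2\|\xi\|_{Q_s}^2-\langle(a+s)y-\nabla p(x),\xi\rangle$.
   - Update $x'$ in the same way, with $S=-K$ and the vector $(a+s)x+\nabla q(y)$ in $f_1$.
3. Run Slide from $(x',y',H^{1/2}x',H^{1/2}y')$, with $f_1=p(x)$, $f_2=q(y)$, $S=\mathcal S$, $P=\operatorname{diag}(P_t,P_t,I/\delta,I/\delta)$ and $\beta=1/1536$.

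*Output:* the first two components $z^+$ of the result.

If $\rho\le V(\sigma)$, the epoch is instead a single run of Slide from $z$, with $f_1=p$, $f_2=q$, $S(x,y)=(By,-B^Tx)$, $P=I$ and $\beta=1/16$.

### 2.2 Complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold for problem (1). One epoch gives $\Delta(z^+,z^*)\le\frac12\Delta(z,z^*)$. It uses $\mathcal O(\sqrt{\kappa_p})$ calls of $\nabla p$, $\mathcal O(\sqrt{\kappa_q})$ calls of $\nabla q$ and $\mathcal O(N_1)$ products. Hence, for $\varepsilon\le\frac12$, an $\varepsilon$-solution costs*

$$\mathcal O\big(\sqrt{\kappa_p}\log\tfrac1\varepsilon\big)\ \text{calls of }\nabla p,\qquad\mathcal O\big(\sqrt{\kappa_q}\log\tfrac1\varepsilon\big)\ \text{calls of }\nabla q,\qquad\mathcal O\big(N_1\log\tfrac1\varepsilon\big)\ \text{products}.$$

The lemmas are proved in Appendix A.2 and the theorem in Appendix A.3.

### 2.3 Affine constraints and linear composites

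For (2) and (3) we take proximal point steps and spend a constant number of epochs on each.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\varepsilon\le\frac12$. A deterministic method finds an $\varepsilon$-solution of (2) with $\mathcal O(\sqrt{\kappa_p}\log\frac1\varepsilon)$ calls of $\nabla p$ and $\mathcal O(N_2\log\frac1\varepsilon)$ products. A deterministic method finds an $\varepsilon$-solution of (3) with $\mathcal O(N_3\log\frac1\varepsilon)$ products.*

The proof is in Appendix A.4.

## 3 Lower Bounds

In this section a method receives all data except $B$ explicitly. Its queries and its output are arbitrary measurable functions of these data, earlier answers and a random seed.

### 3.1 Idea

The building block is a matrix with a widely spread kernel vector and a gap $\sigma$ in its singular values. Information needs about $V(\sigma)/\sigma$ products to cross it.

**Lemma 3 (cell).** *Let $\sigma>0$, and let $\ell\ge1$ be an integer with $3000\,\ell\le V(\sigma)/\sigma$. There are a real square matrix $C$, a real unit vector $\psi$, and a partition of the coordinates into $3\ell$ ordered groups, such that:*

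1. *$W(C)\subset\Omega$, and $C$ is block tridiagonal with respect to the groups.*
2. *$C\psi=C^T\psi=0$, and $\|Cu\|\ge\sigma\|u\|$ for all $u\perp\psi$.*
3. *The restrictions of $\psi$ to the first $\ell$ groups and to the last $\ell$ groups have the same squared norm $m_0\in[\frac1{12},\frac12]$.*

When $V_1$ dominates, $C$ is a shifted path Laplacian. When $V_2$ dominates, we take

$$C=\begin{pmatrix}\frac R8Z^TZ&vZ^T\\[2pt]-vZ&\frac{R\sigma}{8\Lambda}I\end{pmatrix},\qquad v=\frac{V_2}{64},\tag{7}$$

where $Z$ is the incidence matrix of a path. For a unit vector $u=(u_1,u_2)$, the real part of $u^*Cu$ grows quadratically with $\|Zu_1\|$, and the imaginary part at most linearly. This confines $W(C)$ to a parabola. The lower right block sharpens its tip to a corner, so that it fits into $\Omega$ near the origin.

We join many cells in a chain. Along the chain the solution loses a constant factor only once in about $\sqrt\kappa$ cells.

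Call a problem *layered* if its composites are quadratic or linear and its coordinates are split into levels $0,1,2,\dots$ so that:

- the Hessians of the composites are block diagonal;
- $B$ is block tridiagonal;
- all linear terms are supported on level $0$.

**Lemma 4 (hiding).** *Fix a layered instance of (1), (2) or (3) satisfying the assumptions, and an integer $k\ge0$. Let $T$ be the squared norm of the part of $x^*$ on levels above $k$. For every method making at most $k$ products, there is an instance, orthogonally equivalent to the given one padded with homogeneous copies of itself, on which $\|\hat x-x^*\|^2\ge T/2$ with probability at least $9/10$. For (1) and (3) the same statement holds with $y$ in place of $x$.*

A homogeneous copy has the same matrices and no linear terms. The new instance therefore satisfies the same assumptions and has the same initial error.

### 3.2 Complexity

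**Theorem 3.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. Fix $\Omega$, the constants in Assumptions 2 and 3, and $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized method makes at most $k$ products and returns an $\varepsilon$-solution with probability at least $\frac12$, on every admissible instance in every dimension. Then:*

- *for (1), if $\kappa\ge2$ and $\rho\ge C_0\mu$, we have $k\ge c_0N_1\log\frac1\varepsilon$;*
- *for (2), if $\kappa_p\ge2$ and $\rho\ge C_0\sigma$, we have $k\ge c_0N_2\log\frac1\varepsilon$;*
- *for (3), if $\rho\ge C_0\sigma$, we have $k\ge c_0N_3\log\frac1\varepsilon$.*

The proofs are in Appendices A.5–A.7.

## 4 Discussion of the Results and Related Works

### 4.1 Strongly convex-strongly concave case

For arbitrary matrices, order $(\|B\|/\mu)\log\frac1\varepsilon$ products are necessary [4]. This count is attained with complete separation in [2, 3], and [3] proves its optimality for randomized methods. It corresponds to a disc centered at the origin.

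Theorems 1 and 3 identify the regions that allow a smaller count. For the sector in Table 1 and $L\ge\mu$,

$$N_1\asymp\min\Big\{\frac L\mu,\ (1+\tau)\,\kappa^{1/4}\sqrt{\frac L\mu}\Big\}.$$

The optimal number of products thus depends on the smoothness of the composites, even when the composites are known completely. No region helps once $\sqrt\kappa\ge\rho/\mu$. For $p=q=\frac12\|\cdot\|^2$ up to linear terms and symmetric $B$, problem (1) is a shifted Hermitian system of the kind studied by Freund [13].

### 4.2 Affinely constrained minimization

For general matrices the optimal count is $\sqrt{\kappa_p}\,\chi\log\frac1\varepsilon$ [5]. For symmetric gossip matrices it is $\sqrt{\kappa_p\chi}\log\frac1\varepsilon$ [6]. These are the two extreme orders of $N_2$. Our chain of cells follows the pattern of the lower bound of Scaman et al. [6], with their path Laplacian replaced by the matrices of Lemma 3.

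### 4.3 Linear composites

Dereziński, Epperly and Meyer [7] prove the randomized lower bounds $\chi\log\frac1\varepsilon$ for general systems and $\sqrt\chi\log\frac1\varepsilon$ for symmetric positive definite systems. The first two rows of Table 1 give the classical rates of conjugate gradients and MINRES. The upper bound in the third row is known when the symmetric part of $B$ is at least $\sigma I$ [2, 9].

Numerical range estimates for GMRES, such as [15], concern polynomials in $B$ alone and a range separated from the origin. Here the transpose is available and the origin may lie in $W(B)$. We know of no earlier matching bounds for a general region in this model.

### 4.4 Techniques and scope

Preconditioning by the symmetric part goes back to Concus, Golub and Widlund; see [10]. Norms like $Q_s$ and shifted operators like those in (6) are used in PDE-constrained optimization [11, 12]. Polynomial preconditioning inside a first-order method appears in [5, 6]. Independent random rotations of levels are used in [3], and the conditional law of a queried Haar matrix is used in [7]. Lemma 4 is a version of that method.

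The lower bounds concern the whole class $W(B)\subset\Omega$, so particular subclasses may be easier. In problem (1) we allow singular $B$ and do not study the further gain from a lower bound on its singular values. The absolute constants are not optimized.

## References

[1] E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946.

[2] D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601. Conference version with A. Gasnikov, ICML 2025.

[3] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[4] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

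[5] A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS 2022.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML 2017.

[7] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.

[9] L. Chen, J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009.

[10] O. Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis*, 1978.

[11] W. Zulehner. Nonstandard norms and robust estimates for saddle point problems. *SIAM Journal on Matrix Analysis and Applications*, 2011.

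[12] J. W. Pearson, A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numerical Linear Algebra with Applications*, 2012.

[13] R. Freund. On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices. *Numerische Mathematik*, 1990.

[14] S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. ICML 2017.

[15] B. Beckermann, S. A. Goreinov, E. E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 2005.

## A Missing proofs

### A.1 Properties of $w$ and $V$

By convexity and symmetry, the real parts of the points of $\Omega$ fill exactly $[-a,R]$. The function $w$ is nonnegative, nondecreasing and concave on $[-a,\infty)$, and it is constant on $[R,\infty)$. Hence

$$w(\theta s)\ge\theta w(s),\qquad w(s+a)\le2w(s)\qquad(s\ge0,\ 0\le\theta\le1).\tag{8}$$

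The function $V$ is nondecreasing. This is clear for $V_1$. For $V_2$, let $\sigma'\ge\sigma$ and $t\in[\sigma',\sigma'+R]$. If $t\le\Lambda$, then $w(t)\sqrt{(\sigma'+R)/t}\ge V_2(\sigma)$ by definition. If $t>\Lambda$, this expression is at least $w(\Lambda)\ge V_2(\sigma)$.

By (8), $V_2\ge w(\Lambda)\sqrt{\sigma/\Lambda}$. Since $\rho\le R+w(\Lambda)$, we obtain

$$V(\sigma)\ge\sqrt{\sigma/\Lambda}\,\big(\Lambda+w(\Lambda)\big)\ge\sqrt{\sigma(\sigma+\rho)}.\tag{9}$$

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The spectrum of $Q_s$ lies in $[1,1+2\Lambda/s]$. The shifted Chebyshev polynomial $r$ of degree $\lceil\sqrt{1+2\Lambda/s}\,\rceil$, normalized by $r(0)=1$, satisfies $|r|\le2e^{-2}<\frac13$ there. Put

$$P_s^{-1}=\tfrac34\big(I-r(Q_s)\big)Q_s^{-1}.$$

This is a polynomial in $H$ of degree $\mathcal O(\sqrt{\Lambda/s})$, and it lies between $\frac12Q_s^{-1}$ and $Q_s^{-1}$.

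Let $u$ be a complex unit vector and $h=u^*Hu\ge0$. Then $\operatorname{Re}u^*Bu=h-a\le h$. Monotonicity of $w$ and (8) give

$$|u^*Ku|=|\operatorname{Im}u^*Bu|\le w(h)\le w(s)(1+h/s)\le w(s)\,u^*P_su .$$

Since $iK$ is Hermitian, this is the claimed norm bound. ∎

**Proof of Lemma 2.** Increase $G$ to $\beta$ if it is smaller. We construct a piecewise constant path $\xi(\tau)$ for $0\le\tau<1$, and output its mean $\bar\xi$. Each of $f_1,f_2,S$ has its own partition of $[0,1)$ and supplies an affine map on each interval of that partition.

For $f=f_i$, take $n=1+\lfloor\sqrt{8L_i/\beta}\rfloor$, $T_k=k^2/n^2$ and $h_k=T_k-T_{k-1}$. For $1\le k\le n$, let $\xi^k$ and $\xi_f^k$ be the means of the path over $[T_{k-1},T_k)$ and $[0,T_k)$. Put $\xi_f^0=\xi^0$. On $[T_{k-1},T_k)$ use

$$F_i(\xi)=\nabla f(\xi_g^k)+\frac\beta{2h_k}P(\xi-\xi^{k-1}),\qquad\xi_g^k=\frac{T_{k-1}\xi_f^{k-1}+h_k\xi^{k-1}}{T_k}.$$

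For $S$, use $n_S=\lceil G/\beta\rceil$ equal intervals and put $\eta^0=\xi^0$. On interval $j$ use

$$F_S(\xi)=S\eta^{j-1}+GP(\xi-\eta^{j-1}).$$

At its end set $\eta^j=\hat\eta^j-G^{-1}P^{-1}S(\hat\eta^j-\eta^{j-1})$, where $\hat\eta^j$ is the mean of the path over that interval.

Define $\xi(\tau)$ as the unique zero of $F_1+F_2+F_S$. Each map depends only on the path before its current interval, so the path is well defined. Multiplying the equation by $P^{-1}$ expresses $\xi(\tau)$ as a linear combination of stored vectors. This gives the stated counts.

Write $D=D_f(\cdot,\xi^*)$. We have $\xi_f^k-\xi_g^k=(h_k/T_k)(\xi^k-\xi^{k-1})$ and $L_ih_k^2/T_k\le4L_i/n^2\le\beta/2$. Smoothness at $\xi_g^k$, convexity and $D(\xi^*)=0$ give

$$T_kD(\xi_f^k)\le T_{k-1}D(\xi_f^{k-1})+h_k\langle\nabla D(\xi_g^k),\xi^k-\xi^*\rangle+\tfrac\beta4\|\xi^k-\xi^{k-1}\|_P^2 .$$

The function $\xi\mapsto\langle F_i(\xi)-\nabla f(\xi^*),\xi-\xi^*\rangle$ is convex. By Jensen's inequality, its integral along the path over $[T_{k-1},T_k)$ is at least

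$$
\begin{aligned}
&h_k\langle\nabla D(\xi_g^k),\xi^k-\xi^*\rangle+\tfrac\beta2\langle P(\xi^k-\xi^{k-1}),\xi^k-\xi^*\rangle\\
&\qquad\ge T_kD(\xi_f^k)-T_{k-1}D(\xi_f^{k-1})+\tfrac\beta4\big(\|\xi^k-\xi^*\|_P^2-\|\xi^{k-1}-\xi^*\|_P^2\big).
\end{aligned}
$$

Summing over $k$,

$$\int_0^1\langle F_i(\xi)-\nabla f_i(\xi^*),\xi-\xi^*\rangle\,d\tau\ge D_{f_i}(\bar\xi,\xi^*)-\tfrac\beta4\|\xi^0-\xi^*\|_P^2.\tag{10}$$

By Jensen's inequality and skew-symmetry, the mean of $\langle F_S(\xi)-S\xi^*,\xi-\xi^*\rangle$ over interval $j$ is at least $G\langle P(\eta^j-\eta^{j-1}),\hat\eta^j-\xi^*\rangle$. This equals

$$\tfrac G2\big(\|\eta^j-\xi^*\|_P^2-\|\eta^{j-1}-\xi^*\|_P^2+\|\hat\eta^j-\eta^{j-1}\|_P^2-\|\hat\eta^j-\eta^j\|_P^2\big).$$

The bound on $S$ gives $\|\hat\eta^j-\eta^j\|_P\le\|\hat\eta^j-\eta^{j-1}\|_P$. Therefore

$$\int_0^1\langle F_S(\xi)-S\xi^*,\xi-\xi^*\rangle\,d\tau\ge-\tfrac\beta2\|\xi^0-\xi^*\|_P^2.\tag{11}$$

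The integrands of (10) for $i=1,2$ and of (11) sum to zero. Adding the three inequalities proves the lemma. ∎

### A.3 Proof of Theorem 1

We use the normalization of Section 2.1 and write $\Delta=\Delta(z,z^*)$. Strong convexity and smoothness give

$$D_p(x,x^*)\ge\max\Big\{\tfrac12\|x-x^*\|^2,\ \tfrac1{2\kappa_p}\|\nabla p(x)-\nabla p(x^*)\|^2\Big\}.$$

So $d_p^2\le4D_p$, and likewise for $q$. It suffices to prove

$$D_p(x^+,x^*)+D_q(y^+,y^*)\le\Delta^2/16.\tag{12}$$

If $\rho\le V(\sigma)$, then (12) and the counts follow from Lemma 2, because $\|B\|\le2\rho$ and $\|z-z^*\|\le\Delta$. We turn to the other case. The choice of parameters and (8) give

$$1\le\sqrt\kappa\le\delta\le t\le2\Lambda,\qquad w(t)\sqrt{\Lambda/t}\le2V_2,\qquad\sqrt{\delta\Lambda}=V_1.\tag{13}$$

All scales lie in $[\delta,4\Lambda]$.

**Accuracy of step 2.** We show that $\|y'-y^*\|_{Q_s}\le4\Delta$ once scale $s$ is reached. At the first scale this holds because $Q_s\preceq3I$.

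Suppose it holds at $s'$, and let $s$ be the next scale. Let $\tilde y$ solve $(sQ_s+K)\tilde y=(a+s)y-\nabla p(x)$. Subtract (6) and take the inner product with $\tilde y-y^*$. Since $K$ is skew and $Q_s\succeq I$,

$$\|\tilde y-y^*\|_{Q_s}\le\frac{a+s}s\|y-y^*\|+\frac1s\|\nabla p(x)-\nabla p(x^*)\|\le3\Delta .$$

As $Q_{s'}\preceq Q_s$, the starting point satisfies $\|y'-\tilde y\|_{P_{s'}}^2\le2(7\Delta)^2$.

We have $sQ_s\preceq s'Q_{s'}\preceq s'P_{s'}$. So Lemma 2 applies with $\xi^*=\tilde y$, $L_1=s'$ and $G=w(s')$. The new $y'$ satisfies

$$\tfrac s2\|y'-\tilde y\|_{Q_s}^2\le\tfrac s{196}\cdot98\Delta^2 .$$

Thus $\|y'-\tilde y\|_{Q_s}\le\Delta$, which completes the induction. The same argument applies to $x'$. At the end,

$$\|x'-x^*\|_{Q_\delta}^2+\|y'-y^*\|_{Q_\delta}^2\le32\Delta^2.\tag{14}$$

**Cost of step 2.** Passing from $s'$ to $s$ takes

$$\mathcal O\Big(\big(\sqrt{s'/s}+w(s')/s\big)\sqrt{\Lambda/s'}\Big)$$

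products. For $s'=4^it$ and $s=s'/4$, (8) bounds this by $\mathcal O\big(2^{-i}(1+w(t)/t)\sqrt{\Lambda/t}\big)$. By (13), these costs sum to $\mathcal O(V)$. The last passage, from $t$ to $\delta$, costs $\mathcal O(V/\delta)$.

**Accuracy of step 3.** The point $\xi^*=(x^*,y^*,H^{1/2}x^*,H^{1/2}y^*)$ is a zero of $\nabla f_1+\nabla f_2+\mathcal S$. Since $P_t\succeq I$, we may take $L_1=\kappa_p$ and $L_2=\kappa_q$. From $P_t+H/\delta\preceq3Q_\delta$ and (14), we get $\|\xi^0-\xi^*\|_P^2\le96\Delta^2$. Lemma 2 now gives (12).

**Cost of step 3.** Split (5) into the terms containing $B_0$, the terms containing $H^{1/2}$, and the rest. Lemma 1 and $H\preceq tP_t$ bound their norms in the metric $P$ by $w(t)+a$, $\sqrt{\delta t}$ and $\delta$. So we may take $G=w(t)+3\sqrt{\delta t}$.

Store each vector as $(x,y,H^{1/2}\tilde u,H^{1/2}\tilde v)$, keeping only $x,y,\tilde u,\tilde v$. The starting point and the vectors $P^{-1}\nabla f_i$ have this form. The map $P^{-1}\mathcal S$ acts on the stored data by

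$$(x,y,\tilde u,\tilde v)\mapsto\big(P_t^{-1}(B_0y+H\tilde v),\ -P_t^{-1}(B_0^Tx+H\tilde u),\ \delta(y-\tilde v),\ \delta(\tilde u-x)\big).$$

Hence no square root is needed.

Slide makes $\mathcal O(\sqrt{\kappa_p})$ calls of $\nabla p$ and $\mathcal O(\sqrt{\kappa_q})$ calls of $\nabla q$. It makes $\mathcal O(\sqrt\kappa+G)=\mathcal O(G)$ evaluations in total, each costing $\mathcal O(\sqrt{\Lambda/t})$ products. By (13), $G\sqrt{\Lambda/t}\le2V_2+3V_1$. ∎

### A.4 Proof of Theorem 2

**Affine constraints.** Put $\lambda=\sigma^2/L_p$. Given $(x,y)$, consider (1) with $q(u)=c^Tu+\frac\lambda2\|u-y\|^2$. Its solution $(\tilde x,\tilde y)$ satisfies

$$\nabla p(\tilde x)+B\tilde y=0,\qquad B^T(\tilde x-x^*)=\lambda(\tilde y-y).$$

Run six epochs from $(x,y)$ to obtain $(x^+,y^+)$, and repeat. In each subproblem $\mu\sqrt\kappa=\sigma$, so an epoch costs $\mathcal O(N_2)$ products.

Let $y^*$ be the point nearest to $y$ among the solutions of $\nabla p(x^*)+By^*=0$. Put $r=\|y-y^*\|$ and $\tilde r=\|\tilde y-y^*\|$. Both differences lie in $\operatorname{range}B^T$. The optimality conditions give

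$$M:=\langle\nabla p(\tilde x)-\nabla p(x^*),\tilde x-x^*\rangle=\lambda\langle\tilde y-y^*,y-\tilde y\rangle\le\lambda\tilde r(r-\tilde r).$$

Cocoercivity of $\nabla p$ gives $M\ge\|B(\tilde y-y^*)\|^2/L_p\ge\lambda\tilde r^2$. It follows that

$$\tilde r\le r/2,\qquad\|y-\tilde y\|\le r,\qquad d_p(\tilde x,x^*)^2\le2M\le\lambda r^2 .$$

Let $X=d_p(x,x^*)$ and $Y=\sqrt\lambda\,r$. The initial $\Delta$-distance in the subproblem is at most $X+Y+\sqrt2\,Y\le X+4Y$. After six epochs,

$$X^+\le Y+\frac{X+4Y}{64},\qquad Y^+\le\frac Y2+\frac{X+4Y}{64}.$$

Thus $X^++4Y^+\le\frac{53}{64}(X+4Y)$. At the origin, $X\le\sqrt2\Delta_0$ and $Y\le\|\nabla p(x^*)\|/\sqrt{L_p}\le\Delta_0$. So $\mathcal O(\log\frac1\varepsilon)$ repetitions suffice.

**Linear composites.** Given $z=(x,y)$, consider (1) with

$$p(u)=g^Tu+\tfrac\sigma2\|u-x\|^2,\qquad q(u)=c^Tu+\tfrac\sigma2\|u-y\|^2 .$$

An epoch costs $\mathcal O(N_3)$ products, and $\Delta$ is a multiple of the Euclidean distance.

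Let $S(x,y)=(By,-B^Tx)$. The solution $\tilde z$ of the subproblem satisfies $\tilde z-z^*=(I+S/\sigma)^{-1}(z-z^*)$. The operator $S$ is skew with singular values at least $\sigma$. Hence

$$\|\tilde z-z^*\|\le\tfrac1{\sqrt2}\|z-z^*\|,\qquad\|z-\tilde z\|\le\|z-z^*\|.$$

Three epochs therefore multiply $\|z-z^*\|$ by at most $\frac1{\sqrt2}+\frac18<1$. ∎

### A.5 Proof of Lemma 3

Put $n=3\ell$, so that $n\le V/(1000\sigma)$. Let $Z$ be the $(n-1)\times n$ matrix with $(Zu)_j=u_{j+1}-u_j$. The path Laplacian $Z^TZ$ has eigenvalues $\gamma_k^2$, where

$$\gamma_k=2\sin\frac{\pi k}{2n},\qquad0\le k<n.$$

The corresponding eigenvectors have entries $\cos(\pi k(j-\frac12)/n)$ for $1\le j\le n$.

**Case $V_2<64V_1$.** Here $n\le V_1/(12\sigma)$. Since $V_1\le\sigma+R$, this forces $R\ge\sigma$. Then $V_1\le2\sqrt{R\max\{\sigma,a\}}$, so

$$n\le\frac{\sqrt{R\max\{\sigma,a\}}}{6\sigma}.\tag{15}$$

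Take $k=\lfloor\ell\sqrt{a/R}\rfloor\le\ell$ and

$$C=\tfrac R4\big(Z^TZ-\gamma_k^2I\big).$$

Each coordinate is a group, and $\psi$ is the normalized $k$-th eigenvector. Since $\frac R4\gamma_k^2\le\pi^2a/36\le a$, we have $W(C)\subset[-a,R]\subset\Omega$.

For $2j+1\le n$,

$$\gamma_{j+1}^2-\gamma_j^2=4\sin\frac{\pi(2j+1)}{2n}\,\sin\frac\pi{2n}\ge\frac{4(2j+1)}{n^2}.$$

Apply this with $j=k$, and also with $j=k-1$ if $k\ge1$. By (15), every nonzero eigenvalue of $C$ has modulus at least

$$\frac{R\max\{1,k\}}{n^2}\ge\max\Big\{\frac R{n^2},\ \frac{\sqrt{aR}}{6n}\Big\}\ge\sigma .$$

We have $\psi_j^2=\psi_{n+1-j}^2$, so the two end masses are equal and at most $\frac12$. If $k=0$, they equal $\frac13$. Otherwise put $\phi=\pi k/n\le\pi/3$. Then $\sin\phi\ge2/n$, and

$$m_0=\frac1n\sum_{j=1}^\ell\big(1+\cos((2j-1)\phi)\big)=\frac13+\frac{\sin2\ell\phi}{2n\sin\phi}\ge\frac1{12}.$$

**Case $V_2\ge64V_1$.** Take $C$ from (7). Its coordinates are the $n$ vertices and $n-1$ edges of the path. Group $j$ consists of vertex $j$ and, for $j<n$, edge $j$. Then $C$ is block tridiagonal. The vector $\psi=(n^{-1/2}\mathbf 1,0)$ satisfies $C\psi=C^T\psi=0$ and has $m_0=\frac13$.

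*Singular values.* We have $v\ge V_1\ge\sqrt{\sigma R}$ and $v\ge V/65\ge n\sigma$. In the singular bases of $Z$, the restriction of $C$ to $\psi^\perp$ is a direct sum of blocks

$$\begin{pmatrix}R\gamma^2/8&v\gamma\\-v\gamma&R\sigma/(8\Lambda)\end{pmatrix},\qquad\gamma\in\{\gamma_1,\dots,\gamma_{n-1}\}.$$

Here $\gamma\ge2/n$, so $v\gamma\ge2\sigma$. The norm of the inverse of a $2\times2$ matrix equals its norm divided by the modulus of its determinant. For these blocks it is at most

$$\frac{R\gamma^2/8+v\gamma+\sigma/8}{v^2\gamma^2}\le\frac1{8\sigma}+\frac1{2\sigma}+\frac1{32\sigma}<\frac1\sigma .$$

*Numerical range.* For a complex unit vector $u=(u_1,u_2)$ put

$$\theta=\tfrac18\big(\|Zu_1\|^2+\tfrac\sigma\Lambda\|u_2\|^2\big)\in[0,\tfrac12],\qquad h=\min\big\{\sqrt\theta,\ \theta\sqrt{\Lambda/\sigma}\big\}.$$

Then $\operatorname{Re}u^*Cu=\theta R$. The quantity $2\|Zu_1\|\|u_2\|$ is at most $2\sqrt{8\theta}$ and also at most $8\theta\sqrt{\Lambda/\sigma}$. Hence

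$$|\operatorname{Im}u^*Cu|\le2v\|Zu_1\|\|u_2\|\le8vh=V_2h/8.\tag{16}$$

We claim that $w(\theta R)\ge V_2h/2$. The definition of $V_2$ and (8) give this in each of three cases.

- If $R<\sigma$, then $w(\theta R)\ge\theta w(R)=\theta w(\Lambda)\ge\theta V_2$, and $\Lambda/\sigma\le2$.
- If $R\ge\sigma$ and $\theta\Lambda\ge\sigma$, then $w(\theta R)\ge\frac12w(\theta\Lambda)\ge\frac12V_2\sqrt\theta$.
- If $R\ge\sigma$ and $\theta\Lambda<\sigma$, then $w(\theta R)\ge\frac12w(\theta\Lambda)\ge\frac{\theta\Lambda}{2\sigma}w(\sigma)\ge\frac12V_2\theta\sqrt{\Lambda/\sigma}$.

By the definition of $w$, there is $z\in\Omega$ with $-a\le\operatorname{Re}z\le\theta R$ and $\operatorname{Im}z=w(\theta R)$. If $R>0$, the segment from $z$ to $R$ meets the vertical line through $\theta R$ at height

$$w(\theta R)\,\frac{R-\theta R}{R-\operatorname{Re}z}\ge\frac{w(\theta R)}4\ge\frac{V_2h}8 .$$

If $R=0$, then $z$ itself lies on that line. In both cases, convexity, symmetry and (16) give $u^*Cu\in\Omega$. ∎

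### A.6 Proof of Lemma 4

**The random instance.** Let $d$ be the dimension of the layered instance. Put $\nu=d(k+1)$ and $m=\nu+20(k+1)\nu$. Take independent Haar orthogonal $m\times m$ matrices $O_1,O_2,\dots$, one for each positive level. Let $U$ act on $\mathbb R^d\otimes\mathbb R^m$ as $I\otimes(O_j\cdots O_1)$ on level $j\ge1$, and as the identity on level $0$.

Replace $B$ by $U(B\otimes I)U^T$, each Hessian $A$ by $A\otimes I$, and each linear term $b$ by $b\otimes e_1$. The new Hessians commute with $U$, and the new linear terms are fixed by $U$. So this instance has the form stated in the lemma, and its explicit data do not depend on $U$. If coordinate $i$ lies on level $j$, the corresponding block of the solution is $x_i^*u_j$, where $u_j=O_j\cdots O_1e_1$.

**The transcript.** The off-diagonal blocks of the new matrix are $B_{j,j-1}\otimes O_j$ and $B_{j-1,j}\otimes O_j^T$. One product can therefore be answered in one round containing, for each $j$, at most $d$ evaluations of $O_j$ or $O_j^T$. Their arguments are fixed before the round. We may assume that there are exactly $k$ rounds.

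Let $\mathcal F_r$ be generated by the seed and all these evaluations in the first $r$ rounds. Let $X_j^r$ be the span of the arguments of $O_j$ and the answers of $O_j^T$ in those rounds. Then $\dim X_j^r\le\nu$.

Given $\mathcal F_r$, the matrices $O_j$ are independent, and each is uniform among the orthogonal matrices with its known restriction to $X_j^r$. This follows by induction on $r$ from three facts. The arguments of a round are determined by the earlier transcript. Each answer involves only one matrix and prescribes its value on one vector, since $O_j^Tv=v'$ means $O_jv'=v$. Finally, conditioning a uniform orthogonal map on such a value leaves it uniform on the orthogonal complement.

**Progress of one level per round.** Define

$$\Sigma_j^r=\mathbb E[u_ju_j^T\mid\mathcal F_r],\qquad\pi_j^r=\mathbb E\max_\Pi\operatorname{tr}(\Pi\Sigma_j^r),$$

where $\Pi$ ranges over orthogonal projectors of rank at most $\nu$. Let $\Pi_X$ project onto $X_j^r$. For $j\ge1$,

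$$u_j=O_j\Pi_Xu_{j-1}+O_j(I-\Pi_X)u_{j-1}.$$

Given $\mathcal F_r$ and $u_{j-1}$, the first term is fixed. The second is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $m-\nu$. Therefore

$$\pi_j^r\le\mathbb E\|\Pi_Xu_{j-1}\|^2+\frac\nu{m-\nu}.$$

For $r=0$ the expectation vanishes. For $r\ge1$, the space $X_j^r$ is determined by $\mathcal F_{r-1}$ and $O_j$. It is thus independent of $u_{j-1}$ given $\mathcal F_{r-1}$, and

$$\mathbb E\|\Pi_Xu_{j-1}\|^2=\mathbb E\operatorname{tr}(\Pi_X\Sigma_{j-1}^{r-1})\le\pi_{j-1}^{r-1}.$$

By induction, $\pi_j^k\le(k+1)\nu/(m-\nu)=\frac1{20}$ for every $j>k$.

**The output.** Let $\Pi_i$ project onto the span of the output block $\hat x_i\in\mathbb R^m$, and let $j(i)$ be the level of coordinate $i$. Then

$$\|\hat x-x^*\|^2\ge T-\sum_{i:\ j(i)>k}(x_i^*)^2\|\Pi_iu_{j(i)}\|^2 .$$

Each $\Pi_i$ is $\mathcal F_k$-measurable, so the sum has expectation at most $T/20$. By Markov's inequality it is at most $T/2$ with probability at least $9/10$. Averaging over $U$ gives a fixed instance with the same property. The proof for $y$ is identical. ∎

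### A.7 Proof of Theorem 3

**The chain.** For a gap $\sigma_c\le\rho/3000^2$, put

$$\ell=\Big\lfloor\frac{V(\sigma_c)}{3000\,\sigma_c}\Big\rfloor .$$

By (9), $\ell\ge1$, and so $\ell\asymp V(\sigma_c)/\sigma_c$. Take $C$ and $\psi$ from Lemma 3 at scale $\sigma_c$. Let $e_-$ and $e_+$ be the normalized restrictions of $\psi$ to the first and last $\ell$ groups. They are orthogonal, and $\psi^Te_\pm=\sqrt{m_0}$.

For a vector $x=(x_1,\dots,x_J)$ made of $J$ cells and a stiffness $\alpha>0$, define a symmetric matrix $A$ and a vector $b$ by

$$x^TAx=\|x\|^2+\alpha\sum_{i=1}^{J-1}(e_+^Tx_i-e_-^Tx_{i+1})^2,\qquad b=(e_-,0,\dots,0).$$

The vectors defining the squared terms are mutually orthogonal and have squared norm $2$. Hence $I\preceq A\preceq(1+2\alpha)I$.

We assign levels along the chain as follows. The first $\ell$ groups of cell $1$ form level $0$. Each middle group of a cell is a level. The last $\ell$ groups of a cell, together with the first $\ell$ groups of the next cell if there is one, form a single level.

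Then $A$ is block diagonal, $I_J\otimes C$ is block tridiagonal, and $b$ is supported on level $0$. With

$$j=\lfloor k/(\ell+1)\rfloor+1\le k/\ell+1,$$

all cells $i>j$ lie on levels above $k$.

Define $\varphi_0=1$, $\varphi_J=0$, and $\varphi_i=\alpha(e_+^Tx_i-e_-^Tx_{i+1})$ for $0<i<J$. Then

$$(Ax-b)_i=x_i-\varphi_{i-1}e_-+\varphi_ie_+ .$$

In each instance below, the optimality conditions take the form

$$x_i=\Gamma(\varphi_{i-1}e_--\varphi_ie_+),\qquad\Gamma=\psi\psi^T+\Gamma',\tag{17}$$

where $\Gamma'\psi=0$ and $\psi^T\Gamma'=0$. Substituting (17) into the definition of $\varphi_i$ gives, for $0<i<J$,

$$(e_+^T\Gamma e_-)\varphi_{i-1}+(e_-^T\Gamma e_+)\varphi_{i+1}=\big(\alpha^{-1}+e_-^T\Gamma e_-+e_+^T\Gamma e_+\big)\varphi_i.\tag{18}$$

We take $C_0=10^{10}$. This ensures $\sigma_c\le\rho/3000^2$ in all three cases.

**Instances for (1) and (2).** Normalize the strong convexity constants to one. In (1) we may assume $\kappa=\kappa_p$. Indeed, exchanging the players and changing the sign of one variable replaces $B$ by $B^T$, which has the same numerical range.

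For a number $\kappa'\in[2,\kappa_p]$ specified below, put

$$\alpha=\frac{\kappa'-1}2,\qquad p(x)=\tfrac12x^TAx-b^Tx,\qquad B=I_J\otimes C .$$

For (1), take

$$q(y)=\tfrac12\|y\|^2,\qquad\kappa'=\min\Big\{\kappa,\ \Big(\frac\rho{5\cdot3000^2}\Big)^2\Big\},\qquad\sigma_c=5\sqrt{\kappa'}.$$

Then $y^*=B^Tx^*$ and $(A+BB^T)x^*=b$. So (17) holds with $\Gamma=(I+CC^T)^{-1}$.

For (2), take $c=0$, $\kappa'=\kappa_p$ and $\sigma_c=\sigma$. The constraint says that each $x_i$ is a multiple of $\psi$. So (17) holds with $\Gamma=\psi\psi^T$.

In both cases $0\preceq\Gamma'\preceq I/(25\kappa')$, and hence $\frac1{16}\le e_+^T\Gamma e_-\le1$. Equation (18) becomes $\varphi_{i-1}+\varphi_{i+1}=(2+\omega^2)\varphi_i$, where

$$\omega^2=\frac{\alpha^{-1}+(e_+-e_-)^T\Gamma'(e_+-e_-)}{e_+^T\Gamma e_-}\in\Big[\frac2{\kappa'},\frac{66}{\kappa'}\Big].$$

Define $\vartheta>0$ by $\omega=2\sinh(\vartheta/2)$. Then $\vartheta\asymp1/\sqrt{\kappa'}$ and $\vartheta\le6$. This number does not depend on $J$, and we choose $J=j+\lceil1/\vartheta\rceil$. Solving the recurrence gives

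$$\varphi_i=\frac{\sinh(\vartheta(J-i))}{\sinh(\vartheta J)},\qquad\varphi_{i-1}-\varphi_i=\omega\,\frac{\cosh(\vartheta(J-i+\frac12))}{\sinh(\vartheta J)}\ge\omega e^{-\vartheta i}.$$

By (17), $\psi^Tx_i^*=\sqrt{m_0}\,(\varphi_{i-1}-\varphi_i)$. Therefore

$$\sum_{i>j}\|x_i^*\|^2\ge\frac{\omega^2}{12}\sum_{i=j+1}^Je^{-2\vartheta i}\gtrsim\vartheta e^{-2\vartheta j}.\tag{19}$$

Next we bound the initial error. Since $\vartheta J\ge1$,

$$E:=b^Tx^*=m_0(1-\varphi_1)+e_-^T\Gamma'(e_--\varphi_1e_+)\le\omega\coth(\vartheta J)+\frac2{25\kappa'}\lesssim\vartheta .$$

Note that $\|Ax^*\|^2\le\kappa_p\|x^*\|_A^2$. In (1) we have $E=\|x^*\|_A^2+\|y^*\|^2$, so $\Delta_0^2\le2E$. In (2) we have $E=\|x^*\|_A^2$, so $\Delta_0^2\le3E+3/\kappa_p$. In both cases $\Delta_0^2\lesssim\vartheta$.

Lemma 4 and (19) show that success with probability at least $\frac12$ requires $\varepsilon\gtrsim e^{-\vartheta j}\gtrsim e^{-\vartheta k/\ell}$. For a small enough absolute constant $\varepsilon_0$, this gives

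$$k\gtrsim\frac\ell\vartheta\log\frac1\varepsilon\asymp\sqrt{\kappa'}\,\frac{V(\sigma_c)}{\sigma_c}\log\frac1\varepsilon .$$

For (2) the coefficient is $N_2$. For (1) it is $V(\sigma_c)/5$. If $\kappa'=\kappa$, then $V(\sigma_c)\ge V(\sqrt\kappa)$ by monotonicity. Otherwise $V(\sigma_c)\ge\sigma_c=\rho/3000^2$. In either case the coefficient is at least an absolute multiple of $N_1$.

**Instance for (3).** The composites are now linear, so the links between cells must be placed in the matrix. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\rho\zeta\in\Omega$. Take $\alpha=1$ and $\sigma_c=112\sigma$, and define

$$B_{\mathbb C}=\tfrac12I_J\otimes C+2\sigma\zeta A=2\sigma\zeta(A+F),\qquad F=\frac{I_J\otimes C}{4\sigma\zeta}.$$

We have $I\preceq A\preceq3I$ and $12\sigma\le\rho$. So every point of $W(B_{\mathbb C})$ is the midpoint of a point of $W(C)$ and a point of the segment $[0,\rho\zeta]$. Hence $W(B_{\mathbb C})\subset\Omega$.

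To bound the inverse, let $(A+F)u=h$. Write $u=u_0+u_1$ with $u_0\in\ker F$ and $u_1\perp\ker F$. Lemma 3 gives

$$28\|u_1\|\le\|Fu\|\le\|h\|+3\|u\|.$$

Also $u_0^*F=0$, so $u_0^*Au=u_0^*h$, which gives $\|u_0\|\le\|h\|+3\|u_1\|$. Together,

$$\|u\|\le\|h\|+\tfrac17\big(\|h\|+3\|u\|\big),\qquad\text{so}\qquad\|u\|\le2\|h\|.$$

Thus all singular values of $B_{\mathbb C}$ are at least $\sigma$.

Let $B$ be the real matrix that represents $B_{\mathbb C}$ on real and imaginary parts. It is unitarily similar to $B_{\mathbb C}\oplus\overline{B_{\mathbb C}}$, so it satisfies Assumptions 1 and 3. It inherits the levels. Take $c=0$, and let $g$ represent $-2\sigma\zeta b$. Then $x^*=0$, and $y^*$ represents $u=(A+F)^{-1}b$. In particular $\|z^*\|\le2$.

The vector $u$ satisfies (17), in place of $x$, with $\Gamma=(I+C/(4\sigma\zeta))^{-1}$ and $\|\Gamma'\|\le\frac1{27}$. So all four numbers $e_\pm^T\Gamma e_\pm$ lie within $\frac1{27}$ of $m_0$. If $|\varphi_{i+1}|\le|\varphi_i|$, then (18) gives

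$$\big(\tfrac89+m_0\big)|\varphi_i|\le|e_+^T\Gamma e_-|\,|\varphi_{i-1}|\le3|\varphi_i| .$$

Since $\frac1{24}\le|e_+^T\Gamma e_-|\le m_0+\frac1{27}$, it follows that $|\varphi_i|\le|\varphi_{i-1}|\le72|\varphi_i|$. Backward induction from $\varphi_J=0$ establishes this for all $0<i<J$. Hence $|\varphi_i|\ge72^{-i}$ for $i<J$.

Take $J=j+2$. The last two cells of $u$ have total squared norm at least

$$\tfrac12|\varphi_{j+1}|^2\ge\tfrac12\,72^{-2(j+1)}.$$

By Lemma 4, success with probability at least $\frac12$ requires $\varepsilon\gtrsim72^{-k/\ell}$. For a small enough absolute constant $\varepsilon_0$, this gives $k\gtrsim\ell\log\frac1\varepsilon$. Finally, monotonicity of $V$ gives $\ell\gtrsim V(112\sigma)/\sigma\ge N_3$. ∎
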